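\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Polynomial-Time Estimation of Bounded Piecewise Polynomials on Arbitrary Graphs:\\ A Two-Thirds Rate and Conditional Lower Bounds}
\author{Claude}
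\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear models whose coefficient vector is piecewise polynomial of order $k$, with $s$ knots, over a known connected graph on $n$ nodes, and has entries bounded by $n^{-1/2}$. With $N\gtrsim s\log n$ samples from a well-conditioned sub-Gaussian design and unit noise, exhaustive search has squared error $O(s\log n/N)$. For $k=0$ this rate is known to be attainable in polynomial time. For $k=1,2$ and $N\gtrsim s\log^k n$, we give a polynomial-time estimator with squared error $O((s\log^k n/N)^{2/3})$ on every graph. We then prove lower bounds conditional on a Feige-type hypothesis for random constraints of growing arity, which we support with a low-degree bound. They hold for standard Gaussian designs and graphs of maximum degree three, with $n$ a large power of $s$ and $N\asymp s^\nu$. For $k=1,2$ and $1<\nu<2$, our rate is optimal in polynomial time up to logarithms. For $k\ge3$ and $1<\nu<4/3$, no polynomial-time estimator is uniformly consistent.
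\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y=X\beta^*+\varepsilon,
\end{equation}
where $X\in\R^{N\times n}$, $N$ may be far smaller than $n$, and the coordinates of $\beta^*$ are the nodes of a known graph. Following graph trend filtering \cite{wsst}, call $\beta^*$ piecewise polynomial of order $k$ with $s$ knots if its graph difference of order $k+1$ has at most $s$ nonzero entries. Wang and Loh \cite{wl} brought this structure into model \eqref{model}. Their Graph-Piecewise-Polynomial-Lasso comes with a guarantee that needs no assumption on the graph. That guarantee, however, is the Lasso rate $\|\beta^*\|_0\log n/N$, and it does not improve when there are few knots. Exhaustive search over the knots has squared error $O(s\log n/N)$. How much of this gain can an efficient estimator deliver on an arbitrary graph?

For piecewise constant vectors the answer is all of it. Fan and Guan \cite{fg} treated denoising, and Xu and Fan \cite{xf} and Xu, Fan and Negahban \cite{xfn} treated regression. At higher orders, adaptive bounds are known on the path \cite{glcs}, while the general bounds of \cite{wsst} depend on spectral properties of the graph. We know of no earlier polynomial-time rate for $k\ge1$ that holds on all graphs and depends on $n$ only through logarithms. On the negative side, lower bounds for efficient sparse regression \cite{zwj,kkmr,bdt} use ill-conditioned designs, and they do not address graph difference operators.

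We consider vectors with $\|\beta^*\|_\infty\le n^{-1/2}$. Equivalently, $\sqrt n\beta^*$ is a function on the graph bounded by one. Our contributions are the following.

\begin{itemize}
\item For $k=1,2$, we construct a polynomial-time estimator with squared error $O((s\log^k n/N)^{2/3})$ on every connected graph. It requires a well-conditioned sub-Gaussian design, noise level at most one and $N\gtrsim s\log^kn$ (Theorem~\ref{thm:random}). The vector $\beta^*$ need not be sparse.

\item Under a hypothesis on random constraint satisfaction (Assumption~\ref{ass:csp}), we show that the exponent $2/3$ cannot be improved in polynomial time, and that no positive exponent is possible for $k\ge3$ (Corollary~\ref{cor}). The estimator may output any vector. The design is standard Gaussian, and the graphs are unweighted, of maximum degree three and of size a large power of $s$.

\item For $k=1$ and isotropic designs, we remove the entrywise bound and obtain the rate $s^{2/3}n^{1/3}\log n/N$ at unit noise. Here $N$ must exceed $s^{2/3}n^{1/3}$ by logarithmic factors in $n$ and the signal-to-noise ratio (Theorem~\ref{thm:unbounded}).
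\end{itemize}

Up to logarithmic factors, the worst-case squared errors over graphs of polynomial size are as follows, with $N\asymp s^\nu$. The last two entries of the third column are conditional as lower bounds.
\begin{center}
\begin{tabular}{llll}
\hline\hline
Order & Exhaustive search & Polynomial time & Range\\ \hline
$k=0$ & $s/N$ & $s/N$ \ \cite{xfn} & $\nu>1$\\
$k=1,2$ & at most $s/N$ & $(s/N)^{2/3}$ & $1<\nu<2$\\
$k\ge3$ & at most $s/N$ & $1$ & $1<\nu<4/3$\\ \hline\hline
\end{tabular}
\end{center}

Section~\ref{sec:setup} fixes the model and recalls facts about electrical networks. Section~\ref{sec:upper} presents the estimators, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:disc} what remains open. The proofs are in the appendices.

\begin{notation*}
The letters $c,C$ denote positive constants that may change between lines. They depend only on the constants of Assumption~\ref{ass:design} and, in Section~\ref{sec:lower}, on $k,\alpha,\nu$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The set $\aconv\cA$ is the convex hull of $\cA\cup-\cA\cup\{0\}$. The indicator vector of a set $I$ is $\one_I$, and $e_u=\one_{\{u\}}$. Algorithms may be randomized. Real numbers are handled to polynomially many bits, and we suppress the rounding.
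\end{notation*}

\section{Problem setup and background}\label{sec:setup}

Let the graph be connected and unweighted, with node set $\cV$ of size $n\ge3$. Let $F$ be its oriented incidence matrix and $L=F^TF$ its Laplacian. As in \cite{wsst,wl}, put $\Delta^{(k+1)}=L^{(k+1)/2}$ for odd $k$ and $\Delta^{(k+1)}=FL^{k/2}$ for even $k$.

\begin{definition}
For integers $k\ge0$ and $s\ge1$, the class of \emph{bounded piecewise polynomials} is
\[
\cB(k,s)=\{\beta\in\R^n:\ \|\Delta^{(k+1)}\beta\|_0\le s,\ \|\beta\|_\infty\le n^{-1/2}\}.
\]
\end{definition}

Throughout, $k$ and $s$ are known. The entries of $\varepsilon$ are independent, centered, $\sigma$-sub-Gaussian and independent of $X$. For random designs we use the assumption of \cite{wl}.

\begin{assumption}\label{ass:design}
The rows of $X$ are i.i.d., centered and sub-Gaussian with a constant parameter. The eigenvalues of their covariance $\Sigma$ lie between two positive constants.
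\end{assumption}

\begin{remark}\label{rem:stat}
The kernel of $\Delta^{(k+1)}$ consists of the constants. So the difference of two members of $\cB(k,s)$ lies in one of at most $n^{4s}$ subspaces of dimension at most $2s+1$. Under Assumption~\ref{ass:design} and for $N\ge Cs\log n$, the usual union bound over these subspaces shows that least squares over $\cB(k,s)$ has squared error $O(\sigma^2s\log n/N)$ with high probability.
\end{remark}

We use the continuous-time random walk $W$ with generator $-L$; see \cite{lp} for the facts below. Let $\tau_T$ be the hitting time of $T\subset\cV$. A function $f$ is \emph{harmonic} at $x$ if $Lf(x)=0$. For nonempty $T$, the functions harmonic off $T$ form a space $\cH_T$ of dimension $|T|$. The member of $\cH_T$ that agrees with $f$ on $T$ is $H_Tf(x)=\E_xf(W_{\tau_T})$. Let $G_T$ be the inverse of the restriction of $L$ to $\cV\setminus T$, extended by zeros. Then $0\le G_T(x,z)\le G_T(x,x)$, and $G_T(x,x)$ is at most the graph distance from $x$ to $T$. In particular $\E_x\tau_T=G_T\one_\cV(x)\le n^2$.

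Put $h^T_z(x)=\Pb_x(\tau_z<\tau_T)$, which decreases as $T$ grows. If $g$ vanishes on $T$ and is harmonic off $S\cup T$, then stopping the walk at $\tau_{S\cup T}$ gives
\begin{equation}\label{maxp}
|g(x)|\le\|g\|_\infty\sum_{z\in S}h_z^T(x).
\end{equation}
If $z_0,\dots,z_r$ are i.i.d.\ random nodes, at most one of them is hit strictly before all the others. Hence, by exchangeability,
\begin{equation}\label{exch}
\E\,h^{\{z_1,\dots,z_r\}}_{z_0}(x)\le \frac1{r+1}\qquad\text{for every }x.
\end{equation}

\section{Graph-based estimation in polynomial time}\label{sec:upper}

\subsection{The estimator}

We will enclose $\cB(k,s)$ in the sum of a low-dimensional subspace and the convex hull of polynomially many short vectors. The first step finds a small set $T$ such that no other node intercepts many walks on their way to $T$.

\begin{lemma}\label{lem:terminals}
For every integer $r\ge1$, one can find in expected polynomial time a nonempty set $T$ with $|T|\le r\log_2(2n)$ and $\|h_z^T\|_1\le4n/r$ for all $z\in\cV$.
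\end{lemma}

The procedure is the center selection of Thorup and Zwick \cite{tz}, with hitting times in place of distances. The same exchangeability argument appears in stable committee selection \cite{jmw}.

Next, contract $T$ to one node $o$, and set $e_o=0$ and $h^T_o=0$. For distinct nodes $u,v$ of the contracted graph, define the effective resistance and the normalized \emph{dipole}
\[
R_{uv}=(e_u-e_v)^TG_T(e_u-e_v),\qquad \phi_{uv}=G_T(e_u-e_v)/R_{uv}\in\R^n .
\]
Let $\cA_T$ be the set of dipoles. The following consequence of Foster's identity \cite{foster} bounds the total weight of a dipole expansion, however close the knots are to each other.

\begin{lemma}\label{lem:dipoles}
We have $\|\phi_{uv}\|_2^2\le\|h_u^T\|_1+\|h_v^T\|_1$. Moreover, if $f$ is harmonic off $S\cup T$, then
\[
f-H_Tf\in4|S|\,\|f\|_\infty\aconv\cA_T .
\]
\end{lemma}

These two lemmas suffice for $k=1$. When $k=2$, the vector $L\beta$ is constant on each of several unknown pieces. To remove these constants we need bounded solutions of $Lw=\text{constant}$ that are chosen in advance, yet have few singular nodes in any piece on which they are used.

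\begin{lemma}\label{lem:nets}
For each $\kappa>0$, one can compute in polynomial time a set $Z_\kappa$ and a function $w_\kappa:\cV\to[0,3]$, with $Lw_\kappa=1/\kappa$ off $Z_\kappa$, that have the following property. Let $P,S$ be disjoint sets such that every neighbor of a node of $P$ lies in $P\cup S$, and $\E_x\tau_S\le\kappa/2$ for all $x\in P$. Then
\[
|Z_\kappa\cap P|\le2|S|\lceil\log_2(2n)\rceil .
\]
\end{lemma}

Lemmas~\ref{lem:terminals}--\ref{lem:nets} are proved in Appendix~\ref{app:lemmas}. Together they give the structural result behind our upper bounds.

\begin{proposition}\label{prop:structure}
Let $k\in\{1,2\}$ and let $r\ge1$ be an integer. From the graph alone, one can compute in expected polynomial time a subspace $\cU$ and a set $\cA\subset\R^n$ with
\[
\dim\cU\le Cr\log n,\qquad|\cA|\le Cn^3,\qquad\|a\|_2^2\le 8n/r\quad(a\in\cA),
\]
such that, for an absolute constant $C_0$ and every $s\ge1$,
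\[
\cB(k,s)\subset\cU+\Gamma\aconv\cA,\qquad\Gamma=C_0\,s(\log n)^{k-1}/\sqrt n .
\]
\end{proposition}

See Appendix~\ref{app:structure} for the proof. Our estimator solves the convex quadratic program
\begin{equation}\label{est}
\hat\beta\in\argmin\bigl\{\|y-X\beta\|_2^2:\ \beta\in\cU+\Gamma\aconv\cA\bigr\}.
\end{equation}
This is a constrained Lasso over the dictionary $\cA$, with the subspace $\cU$ left unpenalized.

\subsection{Main results}

For a fixed design we need only the analogue of column normalization.

\begin{theorem}[Fixed design]\label{thm:fixed}
Let $k\in\{1,2\}$ and $\beta^*\in\cB(k,s)$. Suppose that $\|Xa\|_2\le K\sqrt N\|a\|_2$ for all $a\in\cA$. Then, with probability at least $1-C/n$,
\[
\frac1N\|X(\hat\beta-\beta^*)\|_2^2\lesssim\frac{\sigma^2r\log n}{N}+\frac{K\sigma s(\log n)^{k-1/2}}{\sqrt{rN}} .
\]
\end{theorem}

\begin{theorem}[Random design]\label{thm:random}
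Let $k\in\{1,2\}$, $\beta^*\in\cB(k,s)$ and $\sigma\le1$. Suppose that Assumption~\ref{ass:design} holds and $N\ge Cs\log^kn$. Take $r=\lceil N^{1/3}(s\log^kn)^{2/3}/\log n\rceil$. Then, with probability at least $1-C/n$,
\[
\|\hat\beta-\beta^*\|_2^2\lesssim\Bigl(\frac{s\log^kn}{N}\Bigr)^{2/3}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\begin{remark}
\begin{enumerate}
\item[(a)] The constants do not depend on the graph, and $\Sigma$ need not be known. For $k=1$, the proofs apply unchanged to graphs with arbitrary positive edge weights.
\item[(b)] Taking $X=\sqrt nI_n$ and $\sigma\le1$ in Theorem~\ref{thm:fixed} gives a denoising result. A piecewise linear or quadratic function bounded by one, with $s\log^kn\le n$, is estimated with mean squared error $O((s\log^kn/n)^{2/3})$. Padilla et al.\ \cite{psst} obtained the exponent $2/3$ on all graphs for functions of bounded total variation. Their result does not imply ours, because the total variation of a bounded function with two knots can be of order $n$, as on the complete bipartite graph $K_{2,n-2}$.
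\end{enumerate}
\end{remark}

\subsection{Some extensions}

For $k=1$, the entrywise bound can be dropped. The reason is that a piecewise linear vector can be approximated efficiently in the supremum norm.

\begin{lemma}\label{lem:sup}
Suppose that we are given $u$, $\delta>0$ and $s$, where $\|u-\beta\|_\infty\le\delta$ for an unknown $\beta$ with $\|L\beta\|_0\le s$. Then one can find in expected polynomial time a nonempty set $T_0$ with $|T_0|\le Cs\log n$ and $\|\beta-H_{T_0}\beta\|_\infty\le8\delta$.
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, combines \eqref{maxp} with Clarkson's reweighting method \cite{clarkson}.

\begin{theorem}[Unbounded coefficients]\label{thm:unbounded}
Suppose that Assumption~\ref{ass:design} holds with $\Sigma=I_n$. Let $\|L\beta^*\|_0\le s\le n$ and $\|\beta^*\|_2\le2^J\sigma$, where $\sigma>0$ and the integer $J\ge1$ are known. Put $Q=s^{2/3}n^{1/3}\log n$. If $N\ge CJQ$, then there is a polynomial-time estimator $\tilde\beta$ such that, with probability at least $1-CJ/n$,
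\[
\|\tilde\beta-\beta^*\|_2^2\lesssim\sigma^2Q/N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:unbounded}. This improves on the Lasso rate whenever $\|\beta^*\|_0\gg s^{2/3}n^{1/3}$.

\section{Computational lower bounds}\label{sec:lower}

\subsection{A hardness hypothesis}

Fix $\alpha\in(0,1/3)$. Given $m\ge2$, let $t$ be the smallest integer with $t\ge m^\alpha$ and $t\equiv1\pmod4$, and put $q=mt$. A \emph{literal} is a pair $(j,\epsilon)\in\{1,\dots,m\}\times\{\pm1\}$. Its value under an assignment $\theta\in\{\pm1\}^m$ is $\epsilon\theta_j$. An \emph{instance} is a list of $q$ clauses, each consisting of $t$ literals. In a \emph{random} instance all literals are independent and uniform.

An assignment \emph{balances} a clause if the values of its literals sum to $1$. An instance is \emph{nearly balanced} if some assignment balances all but at most $5m$ clauses. A fixed assignment balances a random clause with probability $O(t^{-1/2})$, so a random instance is very unlikely to be nearly balanced. We assume that this is hard to certify.

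\begin{assumption}\label{ass:csp}
For every $\alpha\in(0,1/3)$, there is no polynomial-time algorithm that, for all large $m$, accepts each nearly balanced instance with probability at least $3/4$ and accepts a random instance with probability at most $1/4$.
\end{assumption}

This is a refutation hypothesis of the kind introduced by Feige \cite{feige}. For constant arity, constraints that support a three-wise uniform distribution resist statistical query and sum-of-squares algorithms up to nearly $m^2$ clauses \cite{fpv,kmow}. Our arity grows with $m$, and we do not derive Assumption~\ref{ass:csp} from an earlier conjecture. We therefore give direct evidence in the low-degree framework \cite{kwb}. Let $\Pb_0$ be the law of a random instance.

\begin{proposition}\label{prop:lowdeg}
There is a law $\Pb_1$ under which the instance is nearly balanced with probability at least $1-e^{-cm}$, and which has the following property. Let $D\le m/t^2$. Let $f$ be a polynomial of degree at most $D$ in the signs of the literals, whose coefficients are arbitrary functions of their indices. Then
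\[
(\E_1f-\E_0f)^2\le\bigl(e^{Ct^3D^2/m}-1\bigr)\operatorname{Var}_0f .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lowdeg}. Thus no polynomial of degree $o(m^{(1-3\alpha)/2})$ separates the two laws. The construction resembles a planted sparse vector \cite{mw}: a few clauses with very large sums make up for the missing variance of the others. It also contains about $m$ purely random clauses, as a guard against Gaussian elimination.

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:csp} holds. Fix $k\ge1$, $\alpha\in(0,1/3)$ and $\nu\ge1$. Let $N=\lceil s^\nu\rceil$, let $X$ and $\varepsilon$ have independent $N(0,1)$ entries, and put
\[
\rho_k=\begin{cases}\min\{s^{-2\alpha},\,s^{1+\alpha}/N\},&k=1,2,\\ \min\{1,\,s^{1+\alpha}/N\},&k\ge3.\end{cases}
\]
For every polynomial-time estimator $\hat\beta$ and infinitely many $s$, there are a connected graph of maximum degree three with $n\le s^C$ nodes and a vector $\beta^*\in\cB(k,s)$ such that
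\[
\Pb\bigl(\|\hat\beta-\beta^*\|_2^2\ge c\rho_k\bigr)\ge1/10 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and it uses Assumption~\ref{ass:csp} only for the given $\alpha$.

\begin{remark}
We multiply each clause by a random sign, following Daniely, Linial and Shalev-Shwartz \cite{dls}, and wire it to its literals. A harmonic function then takes approximately the value $\pm1/t$ at each balanced clause, and each unbalanced clause costs one knot. So $O(m)$ knots encode $q=mt$ signs, which for a random instance are independent of the graph. Estimating $q$ signs at amplitude $1/t$ takes $N\gtrsim mt^3$ samples, and below this size the squared error is of order $t^{-2}$. This is the source of the exponent $2/3$. For $k\ge3$, inverting the Laplacian once more raises the amplitude to a constant.
\end{remark}

\subsection{Some consequences}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass:csp}, the conclusion of Theorem~\ref{thm:lower} holds with
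\begin{enumerate}
\item[(a)] $\rho_k=(s/N)^{2/3}$, if $k\in\{1,2\}$ and $1<\nu<2$;
\item[(b)] $\rho_k=1$, if $k\ge3$ and $1<\nu<4/3$.
\end{enumerate}
\end{corollary}

For (a) take $\alpha=(\nu-1)/3$, and for (b) take $\alpha=\nu-1$. Part (a) matches Theorem~\ref{thm:random} up to the factor $(\log n)^{2k/3}$. Part (b) is matched by the estimator $\hat\beta=0$. In both cases exhaustive search is better by a power of $s$, by Remark~\ref{rem:stat}.

\section{Discussion}\label{sec:disc}

The statistical bound $s\log n/N$ holds for every order $k$. Under Assumption~\ref{ass:csp}, the best polynomial-time exponent of $s/N$ that is valid on all graphs drops twice, from $1$ to $2/3$ at $k=1$ and from $2/3$ to $0$ at $k=3$.

Several questions remain. Our lower bounds are conditional, and a reduction from a more established problem such as planted clique would strengthen them. They match the upper bounds only in the stated ranges of $\nu$ and for $n$ a large power of $s$. In particular, they do not rule out a bound such as $s^2\log n/N$. We have no matching lower bound for Theorem~\ref{thm:unbounded}. Finally, we do not know whether Theorem~\ref{thm:random} holds for sparse vectors under the weaker normalization $\|\beta^*\|_\infty\le\|\beta^*\|_0^{-1/2}$.

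\appendix

\section{Proofs of theorems}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:random}}\label{app:upper}

By Proposition~\ref{prop:structure}, Lemma~\ref{lem:ls} of Appendix~\ref{app:supp} applies with
\[
d=Cr\log n,\qquad\omega=\sqrt{8n/r},\qquad\Omega\asymp s(\log n)^{k-1/2}/\sqrt r .
\]
Part (a) of that lemma is Theorem~\ref{thm:fixed}.

For Theorem~\ref{thm:random}, put $\lambda=s\log^kn/N$, which is at most a small constant. Then $r=\lceil N\lambda^{2/3}/\log n\rceil$, and the quantity inside the ceiling is at least one. Hence $d/N\lesssim\lambda^{2/3}$, and in particular $N\ge Cd$. Also $\Omega/\sqrt N\lesssim\lambda^{2/3}$. Part (b) of Lemma~\ref{lem:ls} bounds the squared error by $C(\lambda^{2/3}+\lambda^{4/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

We describe one stage. It starts from an estimate $\bar\beta$ and a known bound $\xi\ge\|\bar\beta-\beta^*\|_2$, and it uses two fresh batches of $N'\ge CQ$ samples.

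From the first batch, form $u=\bar\beta+X^T(y-X\bar\beta)/N'$. Since $\Sigma=I_n$, each coordinate of $u-\beta^*$ is an average of centered variables with sub-exponential norm at most $C(\sigma+\xi)$. By Bernstein's inequality, with probability at least $1-1/n$,
\[
\|u-\beta^*\|_\infty\le\delta:=C(\sigma+\xi)\sqrt{\log n/N'} .
\]
Take $T_0$ from Lemma~\ref{lem:sup}, aborting if its bound on the number of rounds is exceeded. Let $T$ be the union of $T_0$ with the set of Lemma~\ref{lem:terminals} for $r=\lceil s^{2/3}n^{1/3}\rceil$. Lemma~\ref{lem:dipoles}, applied to $f=\beta^*-H_{T_0}\beta^*$, gives
\[
\beta^*\in\cH_T+32s\delta\aconv\cA_T .
\]
Run least squares over this set on the second batch. In Lemma~\ref{lem:ls} we have $d\lesssim Q$ and
\[
\Omega\lesssim s\delta\sqrt{n\log n/r}\lesssim(\sigma+\xi)Q/\sqrt{N'} .
\]
The new error is therefore at most $C_1(\sigma+\xi)\sqrt{Q/N'}$ for a constant $C_1$.

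If $N'\ge16C_1^2Q$ and $\xi\ge\sigma$, this is at most $\xi/2$. Start from $\bar\beta=0$ and $\xi=2^J\sigma$. After $J$ stages with $N'=\lfloor N/(4J)\rfloor$ we have $\xi=\sigma$. A last stage with $N'=\lfloor N/4\rfloor$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that the conclusion fails for some polynomial-time estimator. We construct a test that contradicts Assumption~\ref{ass:csp}. Given an instance with $m$ variables, put $s=13\cdot2^km$, $N=\lceil s^\nu\rceil$ and
\[
a=\begin{cases}\min\{1/t,\ \sqrt{q/(100N)}\},&k\le2,\\ \min\{1/2,\ \sqrt{q/(100N)}\},&k\ge3,\end{cases}\qquad\eta=\frac{a}{10\sqrt N}.
\]
Note that $a^2\asymp\rho_k$.

\paragraph{The graph.} Draw independent uniform signs $b_1,\dots,b_q$, and negate all literals of clause $i$ when $b_i=-1$. From this \emph{signed instance} alone, build the following graph.
\begin{itemize}
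\item Each of the $2m$ literals gets a path, its \emph{rail}, with two end nodes and one interior node per occurrence of the literal. Join these rails end to end by single edges.
\item Each clause $i$ gets a rail with $t$ nodes, one per literal. Its first node is called $v_i$.
\item Each occurrence gets a \emph{wire}. This is a path with $\ell=\lceil4t(qt)^2/\eta\rceil$ edges joining the node of that occurrence on the literal rail to its node on the clause rail.
\item The nodes so far form the \emph{core}, of size $n_0$. Attach to each $v_i$ a pendant path, its \emph{tail}, with $M=\lceil8tqn_0/\eta^2\rceil$ nodes.
\end{itemize}
The core is connected, the maximum degree is three, and $n=n_0+qM\le2qM\le s^C$.

\paragraph{The test.} For $1\le j\le M$, put $\psi_j=1$ if $k\le2$, and
\[
\psi_j=\binom{M+1}{2}^{-1}\sum_{l=1}^j(M-l+1)\in[j/M,1]\qquad\text{if }k\ge3 .
\]
Let $\beta^0$ vanish on the core and equal $ab_i\psi_j/\sqrt n$ at the $j$-th node of tail $i$. Then $a^2/6\le\|\beta^0\|_2^2\le a^2$. Draw $X$ and $\varepsilon$, and run the estimator on the graph and the data $(X,X\beta^0+\varepsilon)$. Accept if $\|\hat\beta-\beta^0\|_2\le\|\beta^0\|_2/2$. The test takes polynomial time.

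\paragraph{Random instances.} Here the signed instance, and hence the graph, is independent of $b$. The mutual information between $b$ and the input of the estimator is therefore at most $N\|\beta^0\|_2^2/2\le q/200$.

Let $\hat b_i$ be the sign of the inner product of $\hat\beta$ with $\psi$ on tail $i$. Each wrong sign contributes at least $\|\beta^0\|_2^2/q$ to $\|\hat\beta-\beta^0\|_2^2$. So acceptance implies that at most $q/4$ signs are wrong. A fixed sign vector achieves this with probability at most $e^{-q/8}$. By Fano's inequality, the acceptance probability is at most
\[
\frac{q/200+\log2}{q/8}\le\frac14\qquad\text{for large }m.
\]

\paragraph{Nearly balanced instances.} Fix $b$. We claim that some $\beta^*\in\cB(k,s)$ satisfies
\begin{equation}\label{close}
\|\beta^*-\beta^0\|_2\le\eta .
\end{equation}
Let $\theta$ balance all but at most $5m$ of the original clauses. Let $S$ consist of the ends of all literal rails and the nodes $v_i$ of the unbalanced clauses, so that $|S|\le9m$. Let $\gamma\in\cH_S$ take the value of each literal at both ends of its rail, and the value $b_i/t$ at each $v_i\in S$. Then $\|\gamma\|_\infty\le1$.

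The function $\gamma$ is constant on each tail. It is linear on each wire, with slope at most $2/\ell$ in absolute value. Along a rail, therefore, its second differences are at most $2/\ell$ in absolute value. A literal rail has equal values at its two ends, and the first difference at the last node of a clause rail is also at most $2/\ell$ in absolute value. It follows that $\gamma$ varies by at most
\[
\delta:=(qt)^2/\ell\le\eta/(4t)
\]
on every rail.

Suppose that clause $i$ is balanced. Summing $L\gamma=0$ over its rail and tail shows that $\gamma$ has the same sum over the clause ends of its $t$ wires as over their literal ends. The values of its signed literals sum to $b_i$. Hence
\begin{equation}\label{gamma}
|\gamma(v_i)-b_i/t|\le2\delta .
\end{equation}
For unbalanced clauses, \eqref{gamma} holds by definition.

If $k\le2$, take $\beta^*=at\gamma/\sqrt n$. Since $at\le1$, its entries are bounded by $n^{-1/2}$. Also $\|L\beta^*\|_0\le9m$ and $\|FL\beta^*\|_0\le27m$. By \eqref{gamma}, $\|\beta^*-\beta^0\|_2\le\sqrt{n_0/n}+2\delta\le\eta$.

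If $k\ge3$, choose a core node $o$ and put $u=G_{\{o\}}\gamma$. Then $Lu=\gamma$ off $o$, so $\|L^2u\|_0\le9m+4\le13m$. Each further factor $L$ multiplies the support size by at most $4$, and $F$ multiplies it by at most $3$. Thus $\|\Delta^{(k+1)}u\|_0\le s$. On the core, $|u|\le nn_0$, by the bounds on $G_T$ in Section~\ref{sec:setup}. Solving $Lu=\gamma(v_i)$ along tail $i$ shows that the value of $u$ at its $j$-th node is
\[
u(v_i)+\binom{M+1}{2}\gamma(v_i)\psi_j .
\]
Take $\beta^*=\binom{M+1}{2}^{-1}atu/\sqrt n$. By \eqref{gamma} and the choice of $M$,
\[
\sqrt n\,\|\beta^*-\beta^0\|_\infty\le\frac{2tnn_0}{M^2}+2t\delta\le\eta .
\]
This gives \eqref{close}, and also $\sqrt n\|\beta^*\|_\infty\le a+\eta\le1$. The claim is proved.

By \eqref{close}, the laws of the data under $\beta^*$ and $\beta^0$ have Kullback--Leibler divergence at most $N\eta^2/2\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. Choose the constant $c$ of the theorem so that $c\rho_k\le a^2/96\le\|\beta^0\|_2^2/16$. For large $m$, on data generated from $\beta^*$, the estimator is then within $\|\beta^0\|_2/4$ of $\beta^*$ with probability above $9/10$. Since $\eta\le\|\beta^0\|_2/4$, the test accepts with probability at least $9/10-1/20>3/4$. This contradicts Assumption~\ref{ass:csp}. \qed

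\section{Proofs of propositions}

\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

If $r\ge n$, take $\cU=\R^n$ and $\cA=\{0\}$. Otherwise let $T$ be the set of Lemma~\ref{lem:terminals}. By Lemma~\ref{lem:dipoles}, every dipole has squared norm at most $8n/r$. For $k=1$, take $\cU=\cH_T$ and $\cA=\cA_T$, and apply Lemma~\ref{lem:dipoles}. Now let $k=2$.

\paragraph{Construction.} Let $\mathcal K$ be the set of the $O(\log n)$ powers of two in $[2/n,4n^2]$. List the nodes in the depth-first order of a spanning tree, as in \cite{psst}. Cut the list into at most $r$ blocks of at most $2n/r$ consecutive nodes. Let $\cU$ be spanned by $\cH_T$ and the pointwise products $w_\kappa\one_B$, for $\kappa\in\mathcal K$ and blocks $B$. Let $\cA$ consist of $\cA_T$ and the vectors $w_\kappa\one_I/3$, for $\kappa\in\mathcal K$ and intervals $I$ contained in a block. The stated bounds on $\cU$ and $\cA$ hold.

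\paragraph{Reduction to order one.} Rescale so that $\|\beta\|_\infty\le1$, and put $\mu=L\beta$. Then $|\mu|\le2n$, and $\mu$ changes across at most $s$ edges. Let $S$ be the set of their endpoints. If $S$ is empty, then $\beta$ is constant and lies in $\cU$. So assume that it is nonempty.

For each value $p$ of $\mu$, split the level set $\{\mu=p\}$ into the part $S_p$ in $S$ and the remainder $P_p$. By connectivity, $S_p$ is nonempty. All neighbors of $P_p$ lie in the same level set. Dynkin's formula gives, for $x\in P_p$,
\[
\beta(x)-\E_x\beta(W_{\tau_{S_p}})=p\,\E_x\tau_{S_p}.
\]
Hence $\E_x\tau_{S_p}\le\min\{2/|p|,n^2\}$. Let $\kappa(p)\in\mathcal K$ be the smallest power of two that is at least $\min\{4/|p|,2n^2\}$. Then $|p|\kappa(p)\le8$, and Lemma~\ref{lem:nets} applies to the pair $(P_p,S_p)$ with $\kappa=\kappa(p)$.

Define $\zeta=p\,\kappa(p)\,w_{\kappa(p)}$ on each level set $\{\mu=p\}$. Then $\|\zeta\|_\infty\le24$, and $L\zeta=p$ on $P_p\setminus Z_{\kappa(p)}$. So $\beta-\zeta$ is bounded by $25$, and it is harmonic outside a set of size at most
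\[
|S|+\sum_p|Z_{\kappa(p)}\cap P_p|\le2s+4s\lceil\log_2(2n)\rceil .
\]
By Lemma~\ref{lem:dipoles}, $\beta-\zeta\in\cH_T+Cs\log n\,\aconv\cA_T$.

\paragraph{The remaining term.} The tree paths between consecutive nodes of the list use each edge at most twice in total. So $\mu$ changes at most $2s$ times along the list. On a block without a change, the restriction of $\zeta$ lies in $\cU$. The other blocks split into at most $4s$ intervals on which $\mu$ is constant. On each of these, $\zeta$ is an element of $\cA$ times a coefficient of size at most $24$. Thus $\zeta\in\cU+96s\aconv\cA$, and adding the two representations completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lowdeg}}\label{app:lowdeg}

Let $Y$ take the odd values $1$, $t$ and $-(t+1)/2$ with probabilities
\[
\frac{t}{t+3},\qquad\frac1{3t+1},\qquad\frac{8t}{(t+3)(3t+1)},
\]
respectively. Direct computation gives $\E Y=0$, $\E Y^2=t$ and $\E Y^3=0$. These are the moments of a sum of $t$ independent signs. Given $Y$, draw $\xi\in\{\pm1\}^t$ uniformly among the vectors with sum $Y$. By exchangeability, every product of one, two or three distinct coordinates of $\xi$ has mean zero. With probability $1/t$, replace $\xi$ by a uniform vector, which preserves this property. Call the resulting law $\pi$, and put $\hat\pi(U)=\E\prod_{j\in U}\xi_j$.

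Under $\Pb_1$, draw $\theta$ and all indices uniformly. Then choose the signs so that the vectors of literal values of the clauses are independent with law $\pi$. Each clause is unbalanced with probability at most $4/t$. The first claim follows from the Chernoff bound.

Up to a component of mass at most $4/t$, the law $\pi$ is the uniform law $\pi_1$ on the vectors with sum $1$. Hence $\hat\pi(U)^2\le2\hat\pi_1(U)^2+32/t^2$. By Parseval's identity, $\sum_U\hat\pi_1(U)^2=2^t/\binom{t}{(t+1)/2}\le t+1$. So for $0\le z\le1/t$,
\begin{equation}\label{gen}
\sum_{U\ne\emptyset}\hat\pi(U)^2z^{|U|}\le2(t+1)z^4+\frac{32}{t^2}\sum_{j\ge4}\frac{(tz)^j}{j!}\le Ct^2z^4 .
\end{equation}

Let $I$ be the array of indices. For a set $\mathbf U=(U_1,\dots,U_q)$ of positions, let $\chi_{\mathbf U}$ be the product of the signs in these positions. Given $I$, these functions are orthonormal under $\Pb_0$. Under $\Pb_1$, the conditional mean of $\chi_{\mathbf U}$ is $\prod_i\hat\pi(U_i)$ if every index occurs an even number of times in $\mathbf U$, and it is zero otherwise. For $|\mathbf U|=j\le D$, a union bound over pairings shows that this event has probability at most $(D/m)^{j/2}$. Expanding $f$ in the functions $\chi_{\mathbf U}$ and applying the Cauchy--Schwarz inequality,
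\[
(\E_1f-\E_0f)^2\le\operatorname{Var}_0f\sum_{\mathbf U\ne\emptyset}(D/m)^{|\mathbf U|/2}\prod_i\hat\pi(U_i)^2 .
\]
By \eqref{gen} with $z=\sqrt{D/m}$, the sum is at most $(1+Ct^2D^2/m^2)^q-1\le e^{Ct^3D^2/m}-1$. \qed

\section{Proofs of lemmas}\label{app:lemmas}

All hitting probabilities and expectations used below are computed by solving linear systems.

\subsection{Proof of Lemma~\ref{lem:terminals}}

Start with $T=\emptyset$ and $B=\cV$. In each round, add to $T$ a sample of $r$ independent uniform nodes of $B$. Then keep in $B$ only the nodes $z$ with $\|h_z^T\|_1>4n/r$. By \eqref{exch} and Markov's inequality, the expected fraction kept is at most $1/4$. So $|B|$ is at least halved with probability at least $1/2$, and we redraw the sample until this happens. After at most $\log_2(2n)$ rounds, $B$ is empty. A discarded node continues to satisfy the bound as $T$ grows. \qed

\subsection{Proof of Lemma~\ref{lem:dipoles}}

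On the contracted graph, $\phi_{uv}$ is the potential of a current from $u$ to $v$. Its maximum is at $u$, its minimum is at $v$, and the two differ by one. Since it vanishes at $o$, we have $\|\phi_{uv}\|_\infty\le1$. By \eqref{maxp}, $\phi_{uv}^2\le|\phi_{uv}|\le h^T_u+h^T_v$, which proves the first claim.

Let $g=f-H_Tf$ and $S'=S\setminus T$. Then $g$ vanishes on $T$, is harmonic off $S'\cup T$, and satisfies $\|g\|_\infty\le2\|f\|_\infty$. The Schur complement of the contracted Laplacian onto $S'\cup\{o\}$ is the Laplacian of a connected network. This network has conductances $c_{uv}\ge0$ and the same effective resistances $R_{uv}$. Harmonicity gives $Lg(u)=\sum_vc_{uv}(g(u)-g(v))$ for $u\in S'$. Applying $G_T$ and summing over unordered pairs,
\[
g=\sum_{\{u,v\}}c_{uv}R_{uv}\,\bigl(g(u)-g(v)\bigr)\,\phi_{uv}.
\]
Foster's identity states that, in a connected network, $\sum c_{uv}R_{uv}$ equals the number of nodes minus one. Here this is $|S'|$. So the coefficients have total absolute value at most $4|S|\,\|f\|_\infty$. \qed

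\subsection{Proof of Lemma~\ref{lem:nets}}

We use greedy submodular covering \cite{wolsey} and show that its guarantee holds locally. Define
\[
f_Z(x)=\E_x\bigl[1-e^{-\tau_Z/\kappa}\bigr],\qquad\Phi(Z)=\sum_x\bigl(f_Z(x)-\tfrac12\bigr)_+,
\]
with $f_\emptyset=1$. Since $\tau_{Z\cup\{z\}}=\min\{\tau_Z,\tau_z\}$, both $f_Z$ and $f_Z-f_{Z\cup\{z\}}$ decrease as $Z$ grows. The map $x\mapsto(x-\frac12)_+$ is convex and nondecreasing. So the \emph{gain} $\Phi(Z)-\Phi(Z\cup\{z\})$ is nonnegative and also decreases as $Z$ grows.

Start from $Z=\emptyset$. While $\|f_Z\|_\infty>3/4$, add a node of largest gain. Adding a node at which $f_Z>3/4$ gains more than $1/4$. The successive gains are therefore nonincreasing and lie in $(1/4,n/2]$.

Let $Z_\kappa$ be the final set, and put $w_\kappa=G_{Z_\kappa}\one_\cV/\kappa$. Off $Z_\kappa$ we have $\kappa Lf_{Z_\kappa}=1-f_{Z_\kappa}\ge1/4$. Since $G_{Z_\kappa}$ has nonnegative entries, $0\le w_\kappa\le4f_{Z_\kappa}\le3$.

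Now let $P$ and $S$ be as in the statement. A walk started outside $P$ cannot enter $P$ before visiting $S$. For $x\in P$, we have $f_{Z\cup S}(x)\le\E_x\tau_S/\kappa\le1/2$. Hence, for every $Z$,
\[
\Phi(Z\cup S\cup P)=\Phi(Z\cup S).
\]
Suppose that $j\ge1$ nodes of $P$ are added with gains in $(\delta/2,\delta]$. Let $Z$ be the set just before the first step whose gain is in this range. At $Z$, every node has gain at most $\delta$. Using diminishing gains for both inequalities,
\[
j\delta/2\le\Phi(Z)-\Phi(Z\cup S\cup P)=\Phi(Z)-\Phi(Z\cup S)\le|S|\delta .
\]
Thus $j\le2|S|$. The interval $(1/4,n/2]$ is covered by $\lceil\log_2(2n)\rceil$ such ranges. \qed

\subsection{Proof of Lemma~\ref{lem:sup}}

Let $S$ be the support of $L\beta$. Keep a weight on each node, initially one, and let $\pi$ be the normalized weights. In each round, draw a fresh set $T$ as the union of $\lceil\log_2n\rceil$ batches of $32s$ samples from $\pi$. By \eqref{exch}, Markov's inequality for each batch and a union bound over $x$, with probability at least $1/2$,
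\begin{equation}\label{net}
\sum_z\pi(z)h_z^T(x)\le\frac1{8s}\qquad\text{for all }x .
\end{equation}
Redraw until \eqref{net} holds.

Put $v=u-H_Tu$ and $g=\beta-H_T\beta$, so that $\|v-g\|_\infty\le2\delta$. If $\|v\|_\infty\le6\delta$, return $T_0=T$. Otherwise, let $x$ maximize $|v|$. Then
\[
|g(x)|\ge\|v\|_\infty-2\delta\ge\tfrac12\bigl(\|v\|_\infty+2\delta\bigr)\ge\tfrac12\|g\|_\infty>0,
\]
and \eqref{maxp} gives $\sum_{z\in S}h_z^T(x)\ge1/2$. Multiply the weight of each node $z$ by $2^{h_z^T(x)}$ and start the next round.

After $j$ updates, some node of $S$ has weight at least $2^{j/(2s)}$. By \eqref{net} and the inequality $2^h\le1+h$ on $[0,1]$, the total weight is at most $ne^{j/(8s)}$. Hence $j\le5s\log n$. \qed

\section{A supplementary lemma}\label{app:supp}

\begin{lemma}\label{lem:ls}
Let $\cU$ be a subspace of dimension at most $d$, where $d\ge\log n$. Let $\cA$ consist of at most $Cn^3$ vectors of norm at most $\omega$, where $\omega>0$. Let $\Gamma>0$, and put $\Omega=\Gamma\omega\sqrt{\log n}$. Assume that these objects are independent of the data and that $\beta^*\in\cU+\Gamma\aconv\cA$. Let $h=\hat\beta-\beta^*$, where $\hat\beta$ solves \eqref{est}. Each of the following holds with probability at least $1-C/n$.
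\begin{enumerate}
\item[(a)] If $X$ is fixed and $\max_{a\in\cA}\|Xa\|_2\le K\sqrt N\omega$, then $\|Xh\|_2^2/N\lesssim\sigma^2d/N+K\sigma\Omega/\sqrt N$.
\item[(b)] Under Assumption~\ref{ass:design}, if $N\ge Cd$, then $\|h\|_2^2\lesssim\sigma^2d/N+\sigma\Omega/\sqrt N+\Omega^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The error lies in $\mathcal D=\cU+2\Gamma\aconv\cA$, and optimality gives $\|Xh\|_2^2\le2\varepsilon^TXh$. Let $\Pi$ be the orthogonal projection onto $X\cU$. Then
\[
\|Xh\|_2^2\le2\|\Pi\varepsilon\|_2\|Xh\|_2+4\Gamma\max_{a\in\cA}|\varepsilon^T(I-\Pi)Xa| .
\]
With probability at least $1-C/n$, sub-Gaussian tail bounds give $\|\Pi\varepsilon\|_2^2\lesssim\sigma^2d$ and bound the maximum by $C\sigma K\omega\sqrt{N\log n}$. This proves (a).

For (b), we apply the matrix deviation inequality of \cite{lmpv} to $X\Sigma^{-1/2}$. It states that, for a bounded set $\mathcal T$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
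\[
\sup_{v\in\mathcal T}\Bigl|\|Xv\|_2-\sqrt N\|\Sigma^{1/2}v\|_2\Bigr|\lesssim\E\sup_{v\in\mathcal T}|g^Tv|+u\sup_{v\in\mathcal T}\|v\|_2,\qquad g\sim N(0,I_n).
\]
Taking $\mathcal T=\cA$ and $u=\sqrt{\log n}$ verifies the condition of (a) with $K=C$.

Next take $\mathcal T=\{v\in\mathcal D:\|v\|_2\le\varrho\}$. Splitting $v$ into its components in $\cU$ and $\cU^\perp$ bounds the expected supremum by $C(\varrho\sqrt d+\Omega)$. Choose $\varrho=C_2\Omega/\sqrt N$ with $C_2$ large, and $u=c\sqrt N$ with $c$ small. Then $\|Xv\|_2\ge c\sqrt N\|v\|_2$ for all $v\in\mathcal D$ of norm $\varrho$. Since $\mathcal D$ is convex and contains zero, the same holds for all $v\in\mathcal D$ of larger norm. So either $\|h\|_2\le\varrho$ or $\|h\|_2^2\lesssim\|Xh\|_2^2/N$, and (b) follows from (a).
\end{proof}

\end{document}
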